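# If Basis Pursuit recovers typical expansions, typical sparser expansions are unique and independent of the sparseness measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the sparsest representation of a typical signal depends on the sparseness measure. The dictionary is arbitrary, in a separable Banach space of finite or infinite dimension. Assume that an expansion with random signs on a random support of density $p$ minimizes the $\ell^1$ norm with probability at least $1-\varepsilon\ge 1/2$. We prove that, with probability at least $1-\varepsilon$, every expansion on a random support of a smaller density $q(p)>0$ is the unique sparsest one for every admissible sparseness measure that is finite on it. The density $q(p)$ depends neither on the dictionary nor on the dimension, and no stability or incoherence is assumed. For concave measures and real scalars one can take $q(p)=cp^4$, and the exponent cannot be lowered below $13/12$. For the Dirac/Fourier dictionary, independence of the sparseness measure thus extends to most supports of size proportional to the dimension.

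*Keywords:* sparse representation, redundant dictionary, sparseness measure, random support, Basis Pursuit, non-convex optimization.

## 1. Introduction

A signal has many representations in a redundant dictionary, and which one is sparsest may depend on how sparseness is measured. The $\ell^1$ measure leads to a convex problem, known as Basis Pursuit, so it is useful to know when its minimizer is also optimal for the other measures.

Let $X$ be a separable Banach space over $\mathbb F=\mathbb R$ or $\mathbb C$. Let $\mathbf D=\{g_k\}_{k\in K}$ be a **dictionary**, that is, a finite or countable family of unit vectors with dense span. A representation of $y$ is a sequence $x\in\ell^1(K)$ with $y=\mathbf Dx:=\sum_k x_kg_k$.

The class $\mathcal M$ of **admissible sparseness measures** [7] consists of the nonzero non-decreasing functions $f:[0,\infty)\to[0,\infty)$ for which $f(0)=0$ and $f(t)/t$ is non-increasing. We write $\mathcal C$ for its concave members. These include the $\ell^\tau$ measures $f(t)=t^\tau$, $0\le\tau\le1$, with $0^0=0$. An **$f$-sparsest representation** of $y$ solves

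$$\text{minimize }\ \|x\|_f:=\sum_k f(|x_k|)\ \text{ subject to }\ \mathbf Dx=y .$$

For $\mathcal F\subset\mathcal M$, call $S\subset K$ **$\mathcal F$-universal** if, for all $f\in\mathcal F$, every $x$ supported in $S$ with $\|x\|_f<\infty$ is the unique $f$-sparsest representation of $\mathbf Dx$.

Let $m_1(\mathbf D)$ be the supremum of the integers $m$ such that Basis Pursuit recovers all $m$-term expansions. The main theorem of Gribonval and Nielsen [7] says that every finite set with at most $m_1(\mathbf D)$ elements is $\mathcal M$-universal. Tran and Webster [14] proved a counterpart for symmetric concave measures that need not be separable.

The number $m_1(\mathbf D)$ is governed by the worst support. For the Dirac/Fourier dictionary in a square dimension $N$, the Dirac comb forces $m_1(\mathbf D)<\sqrt N$. Typical supports behave much better. Candès and Romberg [3] and Tropp [15, 16] reached sizes of order $N/\log N$ in incoherent dictionaries, for $\ell^1$ with random signs and for $\ell^0$ with generic coefficients. For $\ell^1$, linear sizes are known for matrices of large girth [6], for subsampled unitary matrices [4] and for unions of mutually unbiased bases [5].

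The argument of [7] does not transfer these results to other measures. It compares a support with the set of largest entries of a kernel vector, and that set need not be typical. Indeed, on a given support $\ell^1$ may succeed while other measures fail; see [7, Example 1] and, for Gaussian matrices, [17]. We show that a transfer nevertheless holds for every dictionary, at a cost independent of the dimension.

A **$p$-random set** contains each index independently with probability $p$. A **$p$-random signal** $\xi$ has a $p$-random support, on which its entries are independent and uniform on $\{u\in\mathbb F:|u|=1\}$. We use two failure probabilities.

- $\varepsilon_1(p,\mathbf D)$ is the probability that some restriction of $\xi$ to a finite set is not an $\ell^1$-sparsest representation. For finite $K$ this is the probability that $\xi$ itself is not one (see Section 3.1). Uniqueness is not required.
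- $\varepsilon_{\mathcal F}(q,\mathbf D)$ is the (outer) probability that a $q$-random set is not $\mathcal F$-universal.

**Theorem 1.** *For each $p\in(0,1]$ there are $q_{\mathcal M}(p),q_{\mathcal C}(p)>0$, depending only on $p$ and $\mathbb F$, with the following property. Let $\mathbf D$ be any dictionary in a separable Banach space, and assume $\varepsilon_1(p,\mathbf D)\le1/2$. Then, for $\mathcal F\in\{\mathcal M,\mathcal C\}$ and $0<q\le q_{\mathcal F}(p)$,*

$$\varepsilon_{\mathcal F}(q,\mathbf D)\le \frac{q}{q_{\mathcal F}(p)}\,\varepsilon_1(p,\mathbf D).$$

*With absolute constants $c,C>0$, one can take*

$$
\begin{aligned}
q_{\mathcal C}(p)&=2^{-41}p^4, & q_{\mathcal M}(p)&=(cp)^{C/p} &&\text{if }\mathbb F=\mathbb R,\\
q_{\mathcal C}(p)&=cp^{18}, & q_{\mathcal M}(p)&=(cp)^{C/p^2} &&\text{if }\mathbb F=\mathbb C .
\end{aligned}
$$

One event covers all coefficients and all measures. When $K$ is infinite, the expansions concerned may have infinitely many terms. For the Dirac/Fourier dictionary, Theorem 1 and [5] show that most supports of size $cN$ are $\mathcal M$-universal (Corollary 2). This order is optimal, whereas [7] stops below $\sqrt N$ in square dimensions.

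Theorem 1 concerns most supports, so it does not replace [7] as a statement about all of them. It is strongest when $p$ is fixed and the dictionary is large. As $p\to0$ it loses at least a power of $p$, and some such loss is necessary.

**Theorem 2.** *There are dictionaries $\mathbf D_t$ in finite dimensional real Banach spaces, and densities $p_t\to0$, such that $\varepsilon_1(p_t,\mathbf D_t)\to0$ while $\varepsilon_{\mathcal C}(cp_t^{\gamma},\mathbf D_t)\to1$ for all $c>0$ and $1\le\gamma<13/12$.*

The paper is organized as follows. Section 2 reduces universality to an inequality between tails of kernel vectors. Section 3 uses the Borsuk–Ulam theorem to construct dual certificates that vanish on a prescribed set. Section 4 treats all such sets simultaneously and proves Theorem 1. Section 5 contains the application to unions of bases and the proof of Theorem 2.

## 2. Uniqueness conditions in terms of tails

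In this section we give deterministic conditions for a set to be universal. Every $f\in\mathcal M$ is positive on $(0,\infty)$ and subadditive [7, Proposition 1]. Also $f(t)\ge f(1)\min(t,1)$, so $\|x\|_f<\infty$ implies $x\in\ell^1$.

Put $V:=\{z\in\ell^1(K):\mathbf Dz=0\}$. For $u\in\ell^1$, let $u_I$ be its restriction to $I$ and let $u_1^\star\ge u_2^\star\ge\cdots$ be its rearranged moduli, padded with zeros. Its **tails** are

$$\sigma_i(u):=\sum_{l>i}u^\star_l=\min_{|E|\le i}\|u_{E^c}\|_1,\qquad i\ge0 .$$

### 2.1. Admissible measures

We consider two conditions on a set $S$, each required for all $z\in V$ and all $i\ge0$:

$$\sigma_i(z_S)\le\sigma_{i+1}(z_{S^c}),\tag{1}$$

$$\sigma_i(z_S)\le\kappa\,\sigma_{J(i+1)}(z_{S^c}).\tag{2}$$

Here $\kappa>0$, and $J\ge1$ is an integer.

**Proposition 1.** *If (1) holds, then $S$ is $\mathcal C$-universal. If (2) holds with $\kappa+1/J<1$, then $S$ is $\mathcal M$-universal.*

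*Proof.* Let $x$ be supported in $S$, and let $x'\ne x$ represent the same signal, with $\|x\|_f$ and $\|x'\|_f$ finite. Put $z=x'-x$, $a=z_S$ and $b=z_{S^c}=x'_{S^c}$. Either condition with $i=0$ shows that $b\ne0$. It suffices to prove $\|a\|_f<\|b\|_f$, since then

$$\|x\|_f\le\|x'_S\|_f+\|a\|_f<\|x'\|_f .$$

Assume (1), and let $b'$ be $b$ with one largest entry removed. Then $\sigma_i(a)\le\sigma_i(b')$ for all $i$. The identity

$$\sum_k\min(|u_k|,t)=\min_{i\ge0}\big(it+\sigma_i(u)\big)$$

gives $\|a\|_f\le\|b'\|_f$ for $f=\min(\cdot,t)$. Every $f\in\mathcal C$ is an increasing pointwise limit of nonnegative combinations of these functions: interpolate $f$ linearly on $2^{-n}\mathbb Z\cap[0,n]$ and extend by a constant. Hence $\|a\|_f\le\|b'\|_f<\|b\|_f$ for all $f\in\mathcal C$.

Now assume (2), and let $f\in\mathcal M$. Let $i\ge1$ range over the indices with $a_i^\star>0$. For these, (2) gives $b^\star_{Ji}>0$. The numbers $\phi_0=0$ and $\phi_i=f(b^\star_{Ji})/b^\star_{Ji}$ are non-decreasing. Considering separately $a_i^\star\le b^\star_{Ji}$ and $a_i^\star>b^\star_{Ji}$, we get

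$$f(a_i^\star)\le f(b^\star_{Ji})+\phi_ia_i^\star .$$

The first terms sum to at most $\|b\|_f/J$. For the second terms,

$$\sum_i\phi_ia_i^\star=\sum_i(\phi_i-\phi_{i-1})\sigma_{i-1}(a)\le\kappa\sum_i(\phi_i-\phi_{i-1})\sum_{l>Ji}b_l^\star\le\kappa\|b\|_f ,$$

because $\phi_ib_l^\star\le f(b_l^\star)$ whenever $l>Ji$. Thus $\|a\|_f\le(\kappa+1/J)\|b\|_f<\|b\|_f$. □

### 2.2. Non-separable measures

Condition (1) also handles the measures studied in [14], such as $\|x\|_1-\|x\|_2$. As in that paper, we use majorization.

**Proposition 2.** *Let $K$ be finite and $R(x)=\Phi(|x|)$, where $\Phi:[0,\infty)^K\to[0,\infty)$ is symmetric and concave. If (1) holds, every $x$ supported in $S$ minimizes $R$ among the representations of $\mathbf Dx$. It is the unique minimizer if $R(x)$ increases strictly whenever a zero entry of $x$ is made nonzero.*

*Proof.* Let $x'=x+z$ with $0\ne z\in V$. Choose $k\notin S$ maximizing $|z_k|$, so that $z_k\neq0$, and put $x''=x+z_ke_k$.

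Given $E\subset K$, condition (1) provides $F\subset S$ with

$$|F|\le|E\setminus(S\cup\{k\})|,\qquad \|z_{S\setminus F}\|_1\le\|z_{K\setminus(S\cup E\cup\{k\})}\|_1 .$$

The set $E'=F\cup\big(E\cap(S\cup\{k\})\big)$ satisfies $|E'|\le|E|$ and, by the triangle inequality, $\|x''_{K\setminus E'}\|_1\le\|x'_{K\setminus E}\|_1$. So $\sigma_i(x'')\le\sigma_i(x')$ for all $i$.

By the characterization of weak supermajorization [10], $|x'|$ dominates entrywise a convex combination of permutations of $|x''|$. A nonnegative concave function on the orthant is non-decreasing, so $R(x')\ge R(x'')\ge R(x)$. The additional assumption makes the last inequality strict. □

## 3. Certificates that vanish on a prescribed set

To prove (1) or (2), we must bound most of $z_S$ without using the largest entries of $z_{S^c}$. In this section the set $H$ of entries to be avoided is fixed in advance.

### 3.1. Notation

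Throughout Sections 3 and 4 we assume $\varepsilon:=\varepsilon_1(p,\mathbf D)\le1/2$, and we set

$$
\begin{aligned}
&d=1,&&Q=2,&&\rho=1&&\text{if }\mathbb F=\mathbb R,\\
&d=2,&&Q=\lceil6400/p\rceil,&&\rho=1/\cos(\pi/Q)&&\text{if }\mathbb F=\mathbb C .
\end{aligned}
$$

Put $\nu:=p/(8Q)$. In the complex case $\rho\le1+10/Q^2$, so in both cases

$$\rho\le1+\nu/80 .\tag{3}$$

Let $\xi$ be finitely supported, with nonzero entries of modulus one. An **$H$-certificate** for $\xi$ is a sequence $w\in\ell^\infty(K)$ such that

$$\|w\|_\infty\le1,\qquad\sum_k\overline{w_k}z_k=0\ \ (z\in V),\qquad w=\xi\text{ on }\operatorname{supp}\xi,\qquad w_H=0 .$$

By the Hahn–Banach theorem, $\xi$ is an $\ell^1$-sparsest representation if and only if it has an $\emptyset$-certificate. A certificate for $\xi$ also certifies every restriction of $\xi$.

Fix a finite set $K_0\subset K$. In this section and in Section 4.1, all random sets and signals are drawn in $K_0$. Let $P(t,H)$ be the probability that a $t$-random signal has an $H$-certificate; this event is closed by weak-star compactness. We have $P(t,\emptyset)\ge1-\varepsilon$ for $t\le p$.

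### 3.2. Construction of certificates

The first lemma is a direct consequence of Pajor's form of the Sauer–Shelah lemma [11] and of its analogue for larger alphabets (compare [9]). We include the proof.

**Lemma 1.** *Let $M\ge2$, with $M=2$ if $\mathbb F=\mathbb R$, and let $\Omega$ be the group of $M$-th roots of unity. With probability at least $P(t,H)$, a $(t/M)$-random signal $\xi$ is such that $(\omega_k\xi_k)_k$ has an $H$-certificate for every $\omega\in\Omega^{K_0}$.*

*Proof.* Say that $\mathcal A\subset\Omega^T$ shatters $Y\subset T$ if it projects onto $\Omega^Y$. We claim that a $(1/M)$-random $Y\subset T$ is shattered with probability at least $|\mathcal A|/M^{|T|}$.

This is clear for $T=\emptyset$. Otherwise, fix $k\in T$ and split $\mathcal A$ into $M$ slices according to coordinate $k$. Suppose that $j$ slices shatter $Y\setminus\{k\}$. Conditionally on this set, $\mathcal A$ shatters $Y$ with probability at least

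$$(1-1/M)\mathbf 1_{j\ge1}+(1/M)\mathbf 1_{j=M}\ge j/M .$$

Taking expectations proves the claim by induction on $|T|$.

Now let $\zeta$ be a $t$-random signal with support $T$. Let $\mathcal A$ consist of the $\omega\in\Omega^T$ for which $\omega\zeta$ has an $H$-certificate. The expectation of $|\mathcal A|/M^{|T|}$ is $P(t,H)$. The signal $\xi=\zeta_Y$ is $(t/M)$-random, and it has the required property whenever $Y$ is shattered. □

**Lemma 2.** *If $n\ge1$ and $|H|\le n$, then $P(p/4,H)\ge8^{-dn}(1-\varepsilon)$.*

*Proof.* Put $m=dn$. Draw a $(p/2)$-random signal $\xi$ and independent uniform labels $\ell(k)\in\{1,\dots,2m\}$. By Lemma 1 with $M=2$, all sign changes of $\xi$ have $\emptyset$-certificates with probability at least $1-\varepsilon$. Suppose that this happens.

For $\eta\in\{\pm1\}^{2m}$, choose an $\emptyset$-certificate $w^\eta$ for $(\eta_{\ell(k)}\xi_k)_k$, in such a way that $w^{-\eta}=-w^\eta$. For $\theta\in[-1,1]^{2m}$ form the convex combination

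$$w(\theta)=\sum_\eta\Big(\prod_{i=1}^{2m}\frac{1+\theta_i\eta_i}{2}\Big)w^\eta .$$

It is odd and continuous in $\theta$. It has norm at most one, annihilates $V$, and equals $\theta_{\ell(k)}\xi_k$ at each $k\in\operatorname{supp}\xi$.

For a nonzero real polynomial $u$ of degree at most $m$, let $h(u)$ be the $(m+1)$-th smallest of $|u(1)|,\dots,|u(2m)|$. It is positive, because $u$ has at most $m$ zeros. Define

$$\theta_i(u)=\max\big(-1,\min(1,u(i)/h(u))\big).$$

Then $\theta(u)$ is odd and continuous in $u$, and at least $m$ of its coordinates are $\pm1$.

Restricted to the unit sphere of this $(m+1)$-dimensional space of polynomials, $u\mapsto w(\theta(u))_H$ is an odd continuous map into a real space of dimension at most $m$. By the Borsuk–Ulam theorem it has a zero. Hence there is $\eta\in\{0,\pm1\}^{2m}$, with exactly $m$ nonzero coordinates, for which $(\eta_{\ell(k)}\xi_k)_k$ has an $H$-certificate.

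There are $\binom{2m}{m}2^m\le8^m$ such vectors $\eta$. For each fixed one, the unconditional law of $(\eta_{\ell(k)}\xi_k)_k$ is that of a $(p/4)$-random signal. A union bound gives $1-\varepsilon\le8^mP(p/4,H)$. □

### 3.3. Consequences for kernel vectors

For $Z\subset K_0$ define

$$\mathcal G(Z):=\big\{I\subset K_0:\ \|z_I\|_1\le\rho\|z_{K\setminus(I\cup Z)}\|_1\text{ for all }z\in V\big\}.$$

This family contains $\emptyset$ and is **hereditary**, meaning closed under taking subsets. Let $\psi(Z)$ be the probability that a $\nu$-random set belongs to $\mathcal G(Z)$.

**Corollary 1.** *Let $W$ be a $\nu$-random set. If $H\subset K_0$ and $|H|\le n$ with $n\ge1$, then*

$$\mathbb E\,\psi(W)\ge1-\varepsilon,\qquad\mathbb E\,\psi(H\cup W)\ge\tfrac12\,8^{-dn}.\tag{4}$$

*Proof.* Apply Lemma 1 with $t=p/4$ and $M=Q$, so that $t/M=2\nu$. Suppose $\xi$ has the property stated there, and let $Y$ be its support.

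Given $z\in V$, choose roots of unity with $\operatorname{Re}(\overline{\omega_k\xi_k}z_k)\ge|z_k|/\rho$ for $k\in Y$. An $H$-certificate $w$ for $\omega\xi$ gives

$$\rho^{-1}\|z_Y\|_1\le\operatorname{Re}\sum_{k\in Y}\overline{w_k}z_k=-\operatorname{Re}\sum_{k\notin Y\cup H}\overline{w_k}z_k\le\|z_{K\setminus(Y\cup H)}\|_1 .$$

So a $2\nu$-random set lies in $\mathcal G(H)$ with probability at least $P(p/4,H)$.

Let $I$ be $\nu$-random and independent of $W$. Their union has density at most $2\nu$, and $I\cup W\in\mathcal G(H)$ implies $I\in\mathcal G(H\cup W)$. Therefore $\mathbb E\,\psi(H\cup W)\ge P(p/4,H)$. Taking $H=\emptyset$ gives the first inequality, and Lemma 2 gives the second. □

## 4. Uniqueness of typical expansions

We first state the result from which Theorem 1 follows. For an integer $L\ge1$ put

$$q_L:=\frac{\nu}{65}\Big(\frac{\nu}{64^d}\Big)^L .$$

**Proposition 3.** *Assume $\varepsilon=\varepsilon_1(p,\mathbf D)\le1/2$, and let $S\subset K$ be $q$-random with $0<q\le q_L$. Each of the following holds with probability at least $1-\varepsilon q/q_L$.*

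1. *If $\mathbb F=\mathbb R$ and $L=3$, then $S$ satisfies (1).*
2. *If $L=6J+2$ for an integer $J\ge1$, then $S$ satisfies (2) with $\kappa=1-\nu/80$.*

### 4.1. All prescribed sets at once

A union bound over the sets $H$ would introduce the size of the dictionary. Instead we hide $H$ in a random set $W$, which costs only a factor $\nu^{-|H|}$. This device is familiar from work on sunflowers and thresholds [1, 12].

For a hereditary family $\mathcal G$, put $\operatorname{dist}(S,\mathcal G):=\min\{|F|:S\setminus F\in\mathcal G\}$. We need a concentration inequality of Talagrand's type, proved by his induction method [13].

**Lemma 3.** *Let $\mathcal G$ be a nonempty hereditary family of subsets of $K_0$, containing a $\nu$-random set with probability $\psi$. If $S$ is $q$-random and $\lambda:=\nu/q\ge1$, then $\mathbb E\,\lambda^{\operatorname{dist}(S,\mathcal G)}\le1/\psi$.*

*Proof.* We use induction on $|K_0|$, the empty case being trivial. Fix $k\in K_0$, and consider the families of subsets of $K_0\setminus\{k\}$

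$$\mathcal G_0=\{I:I\in\mathcal G\},\qquad\mathcal G_1=\{I:I\cup\{k\}\in\mathcal G\}.$$

Write their probabilities as $\psi_0>0$ and $u\psi_0$, with $0\le u\le1$. Then $\psi=\psi_0(1-\nu+\nu u)$.

If $k\in S$, we may either delete $k$ and use $\mathcal G_0$, or keep it and use $\mathcal G_1$ when that family is nonempty. The induction hypothesis gives

$$\psi\,\mathbb E\,\lambda^{\operatorname{dist}(S,\mathcal G)}\le(1-\nu+\nu u)\big(1-q+q\min(\lambda,1/u)\big).$$

The right side is non-decreasing for $u\le1/\lambda$, so we may assume $u\ge1/\lambda$. Then $q/u\le\nu$, and the right side is at most $(1-\nu(1-u))(1+\nu(1-u))\le1$. □

**Lemma 4.** *Let $0<q\le q_L$. With probability at least $1-\varepsilon q/q_L$, a $q$-random set $S\subset K_0$ has the following property. For all integers $r\ge1$ and all $H\subset K_0$ with $|H|\le Lr$,*

$$\mathbb P_W\big(\operatorname{dist}(S,\mathcal G(H\cup W))<r\big)\ge8^{-dLr-1},\tag{5}$$

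*where $W$ is an independent $\nu$-random set.*

*Proof.* Fix $r$, and put $n=Lr$, $\alpha=8^{-dn}/4$ and $\lambda=\nu/q\ge2$. Define

$$\mathcal E(S):=\{Z\subset K_0:\ \psi(Z)\ge\alpha,\ \operatorname{dist}(S,\mathcal G(Z))\ge r\}.$$

For a fixed $Z$ with $\psi(Z)\ge\alpha$, apply Markov's inequality to $\lambda^{\operatorname{dist}}-1$. Lemma 3 gives

$$\mathbb P_S\big(Z\in\mathcal E(S)\big)\le\frac{1/\psi(Z)-1}{\lambda^r-1}\le\frac{2(1-\psi(Z))}{\alpha\lambda^r}.$$

For other $Z$ this probability is zero. Averaging and using the first inequality in (4), we get

$$\mathbb P_{S,W}\big(W\in\mathcal E(S)\big)\le\frac{2\varepsilon}{\alpha\lambda^r}.\tag{6}$$

Now fix $S$, and suppose that (5) fails for this $r$ and some $H$. The second inequality in (4) implies $\mathbb P_W(\psi(H\cup W)\ge\alpha)\ge\alpha$. The right side of (5) equals $\alpha/2$, so $\mathbb P_W(H\cup W\in\mathcal E(S))\ge\alpha/2$. The law of $H\cup W$ is the law of $W$ conditioned to contain $H$. Consequently

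$$\mathbb P_W\big(W\in\mathcal E(S)\big)\ge\nu^n\alpha/2 .$$

This inequality no longer involves $H$. By (6), the sets $S$ satisfying it have total probability at most

$$\frac{4\varepsilon}{\alpha^2\nu^n\lambda^r}=64\,\varepsilon\Big(\frac{q}{65\,q_L}\Big)^r .$$

The sum over $r\ge1$ is at most $\varepsilon q/q_L$. □

### 4.2. Proofs of the main results

*Proof of Proposition 3.* Let $S\subset K_0$ have the property in Lemma 4, and let $z\in V$. Put

$$a=z_S,\qquad b=z_{K_0\setminus S},\qquad\delta=\|z_{K\setminus K_0}\|_1 .$$

Take $m=1$ in case 1 and $m=2$ in case 2, so that $\rho\le m$. Fix $s\ge0$, and put $r=s+1$ and $j=(L-m)r$.

Let $H$ consist of the indices of the $ms$ largest entries of $z$ in $S$ and of the $j$ largest in $K_0\setminus S$. If either set is too small, take all of it. Then $|H|\le Lr$. Let $\mathcal W$ be the event in (5).

For $W\in\mathcal W$ there is $F\subset S$ with $|F|\le s$ and $S\setminus F\in\mathcal G(H\cup W)$. Writing $v(W):=\|z_{W\setminus(S\cup H)}\|_1$, we obtain

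$$\|a\|_1-\|z_F\|_1\le\rho\big(\|z_{F\setminus H}\|_1+\sigma_j(b)-v(W)+\delta\big).$$

By the choice of $H$,

$$\|z_F\|_1+\rho\|z_{F\setminus H}\|_1\le\sum_{l=1}^sa_l^\star+m\sum_{l=ms+1}^{(m+1)s}a_l^\star\le\sum_{l=1}^{(m+1)s}a_l^\star .$$

Hence

$$\sigma_{(m+1)s}(a)\le\rho\big(\sigma_j(b)-v(W)+\delta\big),\qquad W\in\mathcal W.\tag{7}$$

*Case 1.* Since $\mathcal W\ne\emptyset$, (7) gives $\sigma_{2s}(a)\le\sigma_{2s+2}(b)+\delta$. Taking $s=\lfloor i/2\rfloor$, we obtain

$$\sigma_i(a)\le\sigma_{i+1}(b)+\delta,\qquad i\ge0.\tag{8}$$

*Case 2.* Here we use $v(W)$ to gain a margin. Trading density for a margin in this way is related to the "LP excess" argument of [2].

We have $j=6Jr$ and $\mathbb P(\mathcal W)\ge8^{-3Lr}\ge e^{-56Jr}$. Put $\Sigma=\sigma_j(b)$ and $\beta=b^\star_{j+1}$. If $\beta>0$, the bound $1-e^{-t}\ge t/2$ on $[0,1]$ gives

$$\mathbb E\,e^{-v(W)/\beta}=\prod_{k\in K_0\setminus(S\cup H)}\big(1-\nu(1-e^{-|z_k|/\beta})\big)\le e^{-\nu\Sigma/(2\beta)} .$$

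So some $W\in\mathcal W$ satisfies $v(W)\ge\nu\Sigma/2-56Jr\beta$. This is also true, trivially, if $\beta=0$. Using $v(W)\ge v(W)/20$, we find

$$
\begin{aligned}
\Sigma-v(W)&\le(1-\nu/40)\Sigma+2.8\,Jr\beta\\
&\le(1-\nu/40)(\Sigma+3Jr\beta)\le(1-\nu/40)\,\sigma_{3Jr}(b).
\end{aligned}
$$

Insert this in (7), use (3), and take $s=\lfloor i/3\rfloor$. The result is

$$\sigma_i(a)\le(1-\nu/80)\,\sigma_{J(i+1)}(b)+\rho\delta,\qquad i\ge0.\tag{9}$$

If $K$ is finite, take $K_0=K$. Then $\delta=0$ and the proof is complete.

Otherwise, let $K_1\subset K_2\subset\cdots$ be finite sets exhausting $K$, and let $S\subset K$ be $q$-random. By Fatou's lemma, with probability at least $1-\varepsilon q/q_L$ there are infinitely many $l$ for which $S\cap K_l$ has the property in Lemma 4 relative to $K_l$. For each $z$ and $i$, pass to the limit along these $l$ in (8) or (9). Since $\delta\to0$ and $\sigma_i$ is continuous on $\ell^1$, we get (1) or (2). □

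*Proof of Theorem 1.* We combine Propositions 1 and 3.

For $\mathcal C$ and real scalars, use case 1, where $q_3=p^4/(65\cdot2^{34})\ge2^{-41}p^4$.

For $\mathcal C$ and complex scalars, use case 2 with $J=1$, which implies (1). Here $\nu$ is of order $p^2$, so $q_8\ge cp^{18}$.

For $\mathcal M$, use case 2 with $J=\lceil160/\nu\rceil$. Then $\kappa+1/J\le1-\nu/160<1$. Since $\nu$ is of order $p^d$, we have $q_{6J+2}\ge(cp)^{C/p^d}$. □

**Remark 1.** The event used for $\mathcal C$ implies (1). For finite $K$, the same densities and probabilities therefore cover all the non-separable measures of Proposition 2 simultaneously.

## 5. Explicit dictionaries

In this section we apply Theorem 1 to unions of bases, and then show that its loss in density cannot be reduced to a constant factor.

### 5.1. Unions of orthonormal bases

Orthonormal bases of $\mathbb F^N$ are **mutually unbiased** if all inner products between vectors of different bases have modulus $N^{-1/2}$. The Dirac and Fourier bases are an example. Fix $B\ge2$, and let $\mathbf D_N$ be a union of $B$ such bases, for a sequence of dimensions $N\to\infty$.

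Chen, Zhang, Ji, Dong and Liu proved the following [5, Theorem 1 and Proposition 2]. Let $G$ be a standard Gaussian variable over $\mathbb F$, and let $p_0\in(0,1)$ satisfy

$$\inf_{a>0}\big\{p_0(1+a^2)+(1-p_0)\,\mathbb E(|G|-a)_+^2\big\}<1/B .\tag{10}$$

Then, with probability tending to one, Basis Pursuit recovers an expansion with independent uniform signs or phases on a uniformly random support of size $\lfloor p_0BN\rfloor$.

**Corollary 2.** *For fixed $B\ge2$ there is $c_B>0$ such that a uniformly random set of $\lfloor c_BN\rfloor$ elements of $\mathbf D_N$ is $\mathcal M$-universal with probability tending to one.*

*Proof.* Condition (10) holds for small $p_0$, as one sees by first taking $a$ large. Put $p=p_0/2$. A $p$-random set has at most $\lfloor p_0BN\rfloor$ elements with probability tending to one. Since certificates pass to restrictions, $\varepsilon_1(p,\mathbf D_N)\to0$.

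By Theorem 1, a $q_{\mathcal M}(p)$-random set is $\mathcal M$-universal with probability tending to one. With probability tending to one it also has at least $c_BN$ elements, where $c_B=Bq_{\mathcal M}(p)/2$. Universality passes to subsets, and the result follows. □

The order $N$ is optimal, because a universal set is linearly independent. We have not tried to optimize $c_B$, and the value given by the proof is very small.

### 5.2. A power loss is necessary

*Proof of Theorem 2.* For a large integer $t$, let $K$ be the disjoint union of:

- one index $o$;
- an index $h_i$ and a set $U_i$ of $t^9$ indices, for each $1\le i\le t^{12}$;
- a set $B_A$ of $100$ indices, for each three-element subset $A$ of each $U_i$.

Let $V\subset\mathbb R^K$ be spanned by the vectors

$$z^A=\mathbf 1_A+\tfrac7{400}\mathbf 1_{B_A}+2e_{h_i}+2e_o,\qquad A\subset U_i,\ |A|=3 .$$

Take $X=\ell^1(K)/V$, and let $g_k$ be the class of $e_k$. The kernel of $\mathbf D_t=\{g_k\}$ is $V$.

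For $z=\sum_A\lambda_Az^A$, put $\Lambda_i=\sum_{A\subset U_i}|\lambda_A|$ and $\mu_i=\sum_{A\subset U_i}\lambda_A$. Separating positive and negative coefficients gives

$$|z_k|\le(\Lambda_i+|\mu_i|)/2\le\Lambda_i,\qquad k\in U_i.\tag{11}$$

*The $g_k$ are unit vectors.* It suffices to check that $|z_k|\le\sum_{l\ne k}|z_l|$ for all $z\in V$. For $k\in U_i$ this follows from (11), since the sets $B_A$ with $A\subset U_i$ carry mass $7\Lambda_i/4$. For $k\in B_A$ there are $99$ other equal entries. For $o$ and the $h_i$ it follows from $z_o=\sum_iz_{h_i}$.

*Basis Pursuit succeeds.* Suppose that $T$ avoids $o$ and all $h_i$, meets each $U_i$ in at most three points, and meets each $B_A$ in at most five. By (11),

$$\|z_T\|_1-\|z_{T^c}\|_1\le\sum_i\Big(\tfrac32(\Lambda_i+|\mu_i|)-90\cdot\tfrac7{400}\Lambda_i-2|\mu_i|\Big)\le0 .$$

So every vector supported in $T$ is $\ell^1$-sparsest, and

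$$\varepsilon_1(p,\mathbf D_t)\le(t^{12}+1)p+t^{12}(t^9p)^4+t^{39}\binom{100}{6}p^6 .$$

This tends to zero for $p=p_t:=t^{-12}/\log t$.

*A concave measure fails.* Let $S$ be $q$-random with $q\ge t^{-13}\log t$. The events $|S\cap U_i|\ge3$ are independent, and each has probability at least $(1/6-o(1))\,t^{-12}\log^3t$. With probability tending to one, $S$ therefore contains triples $A\subset U_i$ and $A'\subset U_{i'}$ with $i\ne i'$.

Put $x=\mathbf 1_A-\mathbf 1_{A'}$ and $x'=x-z^A+z^{A'}$. They represent the same signal. For $f(u)=\min(u,1)$,

$$\|x'\|_f=2\big(\tfrac74+1\big)<6=\|x\|_f ,$$

so $S$ is not $\mathcal C$-universal. Finally, if $\gamma<13/12$, then $cp_t^\gamma\ge t^{-13}\log t$ for large $t$. □

## 6. Conclusion

We have shown that, for any dictionary, typical success of Basis Pursuit at one density implies typical uniqueness for all admissible sparseness measures at a smaller density. The smaller density depends only on the first one and on the scalar field. A transfer in the same spirit is known for binary linear codes, from random erasures to random errors [8].

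Two quantitative questions remain open. For concave measures and real scalars, the best exponent in $q=cp^\gamma$ lies between $13/12$ and $4$. For the full class $\mathcal M$, we do not know whether a power of $p$ suffices.
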